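# Flat Parts of Quasiconvex Hamiltonians and Uniqueness of Absolute Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theory for absolute minimizers of the functional $\operatorname{ess\,sup}H(\nabla u)$ covers quasiconvex Hamiltonians, whereas the classical uniqueness theorems require convexity. We settle the uniqueness question for real-valued $u$ on a bounded open subset of $\mathbb R^n$, and for every Borel quasiconvex $H$ depending on the gradient only. Absolute minimizers that are continuous up to the boundary are determined by their boundary values if and only if $H$ has no flat part, that is, no ball on which it is finite and constant. No continuity, coercivity or nondegeneracy is assumed. For continuous real-valued $H$, the condition means that $H$ is neatly quasiconvex and its set of minimizers has empty interior.

If $H$ is real-valued, lower semicontinuous, quasiconvex and coercive, eliminating its flat parts selects one absolute minimizer for each Lipschitz boundary datum on a bounded domain. The selected functions satisfy the comparison principle.

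**Keywords** Quasiconvex Function · Neatly Quasiconvex Function · Absolute Minimizer · Comparison Principle · Supremal Functional

**Mathematics Subject Classification** 49K20 · 26B25 · 35J70 · 90C26

## 1 Introduction

The basic problem of the calculus of variations in $L^\infty$ is to minimize the essential supremum of $H(\nabla u)$ among functions with prescribed boundary values. Ordinary minimizers are far from unique. Following Aronsson [1], one therefore looks for absolute minimizers, which minimize the functional on every subdomain.

This problem depends only on the sublevel sets of $H$, so its natural hypothesis is quasiconvexity. Existence of absolute minimizers for quasiconvex Hamiltonians was obtained, under continuity or semicontinuity and growth assumptions, by Barron, Jensen and Wang [2], Champion, De Pascale and Prinari [3], and Julin [4].

Uniqueness has been developed under convexity. Jensen [5] proved it for the Euclidean norm, and Jensen, Wang and Yu [6] for convex, coercive $C^2$ Hamiltonians whose set of minimizers has empty interior. Building on [7], Armstrong, Crandall, Julin and Smart [8] proved it for every real-valued convex $H$ whose set of minimizers is nonempty, bounded and without interior points. To our knowledge, this is the closest earlier result. Miao, Wang and Zhou [9] extended it to a class of Hamiltonians $H(x,p)$ convex in $p$; for general $H(x,p)$, uniqueness fails [10]. The proofs in [8,9] use the Hopf–Lax formula, and hence convexity. The quasiconvex case cannot be reduced to them, because a quasiconvex function need not have a convex increasing transform [11].

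A different transformation was found by Al-Homidan, Hadjisavvas and Shaalan [12]. They wrote each lower semicontinuous quasiconvex function as a nondecreasing function of a *neatly quasiconvex* one, whose local minima are all global. This suggests asking whether uniqueness needs convexity at all, or only the absence of flat parts.

Our primary aim is to prove that, for Borel quasiconvex $H=H(p)$ and bounded open sets, the absence of flat parts is necessary and sufficient for uniqueness (Theorem 4.2). More precisely, for every such $H$, with or without flat parts, the comparison principle holds for functions whose gradients avoid a certain set of local minimum points of $H$ (Theorem 4.1). For real-valued, lower semicontinuous and coercive quasiconvex $H$, we then use the decomposition of [12] to select absolute minimizers in an order-preserving way (Theorem 4.3).

Initially we prove a rigidity theorem: a continuous decreasing family of nonnegative functions that ends at zero, and satisfies a certain exchange inequality, is identically zero. Then we show that a failure of the comparison principle would produce a nonzero family of this kind.

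Several ingredients have precedents. Maximizing the difference of two functions after a translation goes back to Barles and Busca [13]. Our cuts are related to the patching procedure of [14,8], and Proposition 4.1 is modelled on Rossi's local maximum principle [15]. Exchanging the partners of two optimal pairs is familiar from optimal transport. The covering in Lemma 3.1 is in the spirit of the cap coverings of convex geometry [16].

## 2 Preliminaries

We denote by $B(x,r)$ and $\overline B(x,r)$ the open and closed Euclidean balls, and by $|A|$ the Lebesgue measure of $A$. The set $\Omega\subseteq\mathbb R^n$ is always nonempty, open and bounded. The notation $V\Subset\Omega$ means that $V$ is nonempty and open, and $\overline V\subseteq\Omega$.

Throughout, $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is Borel measurable and quasiconvex. Thus the sets
$$S_\lambda=\{p:H(p)\le\lambda\},\qquad S^<_\lambda=\{p:H(p)<\lambda\}$$
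are convex for all $\lambda\in\mathbb R$. We call $H$ coercive if $H(p)\to+\infty$ as $\|p\|\to\infty$. For a locally Lipschitz function $u$ on $V$ we set
$$I(u,V)=\operatorname*{ess\,sup}_{x\in V}H(\nabla u(x)).$$

**Definition 2.1** Let $u:\Omega\to\mathbb R$ be locally Lipschitz, with $I(u,V)<+\infty$ for all $V\Subset\Omega$. We call $u$ an *absolute minimizer* if
$$I(u,V)\le I(w,V)$$
whenever $V\Subset\Omega$, $w$ is Lipschitz on $\overline V$, and $w=u$ on $\partial V$. If this is required only for $w\le u$ (respectively, $w\ge u$), then $u$ is an *absolute subminimizer* (respectively, *superminimizer*).

The finiteness condition is automatic for real-valued $H$, since on a simplex $H$ is bounded above by its values at the vertices. Note that $v$ is an absolute superminimizer for $H$ exactly when $-v$ is an absolute subminimizer for $p\mapsto H(-p)$.

**Definition 2.2** A *flat part* of $H$ is an open ball on which $H$ is finite and constant. We denote by $\mathrm{Fl}(H)$ the set of local minimum points $p$ of $H$ such that $H(p)<+\infty$ and $S_{H(p)}$ has nonempty interior.

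The function $H$ has no flat part if and only if $\mathrm{Fl}(H)=\emptyset$. Indeed, the center of a flat part belongs to $\mathrm{Fl}(H)$. Conversely, if $p\in\mathrm{Fl}(H)$, then the interior points of $S_{H(p)}$ close to $p$ form a nonempty open set on which $H=H(p)$.

According to [12], $H$ is *neatly quasiconvex* if $S_{H(p)}$ and $S^<_{H(p)}$ have the same closure whenever $H(p)>\inf H$. For real-valued quasiconvex functions, this is equivalent to every local minimum being global [12, Proposition 4.1].

We will use the following standard facts.

1. The gradients of two Lipschitz functions agree a.e. on the set where the functions agree.
2. Let $V$ be open and bounded, and let $\delta$ be Lipschitz on $\overline V$ and zero on $\partial V$. Its extension by zero is Lipschitz on $\mathbb R^n$. If $\langle\nabla\delta,\xi\rangle\ge0$ a.e. in $V$ for some $\xi\ne0$, then $\delta=0$. In particular, two Lipschitz functions that agree on $\partial V$, and whose gradients lie a.e. in a common affine hyperplane, agree on $V$.
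3. (John's theorem [17].) If $D\subseteq\mathbb R^n$ is a convex body, i.e., a compact convex set with nonempty interior, then $c+E\subseteq D\subseteq c+nE$ for some point $c$ and some ellipsoid $E$ centered at the origin.

## 3 Rigidity of Families with the Exchange Property

This section does not involve $H$. Let $O\subseteq\mathbb R^n$ be an open ball centered at the origin. We call $m:[\alpha,\beta]\times O\to\mathbb R$ a *descending family* if it is continuous and nonincreasing in the first variable, and Lipschitz in the second with a constant independent of the first. Such a function is jointly continuous.

**Definition 3.1** A descending family $m$ has the *exchange property* on $\mathcal U\subseteq[\alpha,\beta]\times O$ if there is a bounded map $y:\mathcal U\to\mathbb R^n$ with the following property. Given $(\lambda,h_1),(\mu,h_2)\in\mathcal U$ with $\lambda\le\mu$, set
$$\bar h=\tfrac12(h_1+h_2),\qquad e=y(\lambda,h_1)-y(\mu,h_2).$$
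Whenever $\bar h\pm e\in O$,
$$m(\lambda,h_1)+m(\mu,h_2)\le m(\mu,\bar h+e)+m(\mu,\bar h-e).\tag{1}$$

No regularity of $y$ is required. For the family $m(\lambda,h)=\|h\|^2-\lambda$, inequality (1) reads
$$\tfrac12\|h_1-h_2\|^2+\mu-\lambda\le2\|e\|^2.$$
The map $y$ would then expand small distances from an $(n+1)$-dimensional set into a bounded subset of $\mathbb R^n$, which is impossible. We first extend this observation to all convex families.

**Lemma 3.1** *Let $\phi$ be a descending family with the exchange property on $[\alpha,\beta]\times O$. If each $\phi_\lambda=\phi(\lambda,\cdot)$ is convex, then $\phi_\alpha(0)=\phi_\beta(0)$.*

*Proof* Let $O=B(0,r)$, and let $L>0$ be a common Lipschitz constant of the functions $\phi_\lambda$. It suffices to show that
$$R=\{(h,z):\|h\|\le r/2,\ \phi_\beta(h)\le z\le\phi_\alpha(h)\}$$
has measure zero. By continuity in $\lambda$, each point of $R$ lies on the graph of some $\phi_\lambda$.

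A *slab of height* $d>0$ is a set
$$T=\{(h,z):h\in D,\ |z-\ell(h)|\le d\},$$
where $D\subseteq O$ is a convex body, $\ell$ is affine, and $|\phi_\lambda-\ell|\le d$ on $D$ for some $\lambda$. For each slab, fix one such $\lambda$, fix $c$ and $E$ as in John's theorem, and set
$$Y(T)=y(\lambda,c)+\tfrac14E.$$
All the sets $Y(T)$ lie in a fixed bounded subset of $\mathbb R^n$, and
$$|T|=2d|D|\le2d(4n)^n|Y(T)|.\tag{2}$$
Put $A=6(n+1)$. The rest of the proof has three steps.

– Step (1): *If two slabs $T_1,T_2$ have heights at most $d$ and $Y(T_1)\cap Y(T_2)\ne\emptyset$, then $T_1\cup T_2$ is contained in a slab of height $Ad$.*

Denote their data by $D_i,\ell_i,\lambda_i,c_i,E_i$, with $\lambda_1\le\lambda_2$. Write $\psi_i=\phi_{\lambda_i}$, $z_i=\psi_i(c_i)$ and $\bar c=(c_1+c_2)/2$. By assumption, the vector $e=y(\lambda_1,c_1)-y(\lambda_2,c_2)$ equals $(e_1+e_2)/4$ for some $e_i\in E_i$. Hence
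$$\bar c\pm e=\tfrac12\bar c+\tfrac14(c_1\pm e_1)+\tfrac14(c_2\pm e_2)\in O.$$
Also,
$$\psi_i(c_i+e_i)+\psi_i(c_i-e_i)\le2\ell_i(c_i)+2d\le2z_i+4d.$$
Using (1), the convexity of $\psi_2$, and $\psi_2\le\psi_1$, we obtain
$$z_1+z_2\le\psi_2(\bar c+e)+\psi_2(\bar c-e)\le\psi_2(\bar c)+\tfrac12(z_1+z_2)+2d.$$

Let $\ell$ be an affine function supporting $\psi_2$ at $\bar c$, so that $\ell\le\psi_2\le\psi_1$ on $O$. The last inequality says that the two nonnegative numbers $z_i-\ell(c_i)$ have sum at most $4d$. Consequently, the affine function $f_i=\ell_i+d-\ell$ satisfies
$$f_i\ge\psi_i-\ell\ge0\ \text{ on }D_i,\qquad f_i(c_i)\le6d.$$
For $e'\in E_i$ we have
$$f_i(c_i+ne')=(n+1)f_i(c_i)-nf_i(c_i-e')\le Ad.$$
Thus $f_i\le Ad$ on $D_i$.

It follows that $-2d\le z-\ell(h)\le Ad$ for $(h,z)\in T_i$. It also follows that $0\le\psi_2-\ell\le Ad$ on $D_1\cup D_2$, and by convexity on $\operatorname{conv}(D_1\cup D_2)$. This convex body and the function $\ell$ define the required slab.

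– Step (2): Call a slab $T$ of height $d$ *saturated* if every slab of height $Ad$ containing it has measure at most $A^{2n+2}|T|$. We cover $R$ by saturated slabs of small height.

Fix a small $d_0\in\,]0,1[$. Below, $C_1,C_2,\dots$ are positive constants independent of $d_0$. Each $(h,z)\in R$ belongs to the slab of height $d_0$ with $D=\overline B(h,d_0/L)$ and $\ell\equiv z$. Its measure is $C_1d_0^{n+1}$. As long as the current slab is not saturated, replace it by one that contains it, has $A$ times its height, and has more than $A^{2n+2}$ times its measure. After $i$ replacements,
$$A^{(2n+2)i}C_1d_0^{n+1}\le2A^id_0|O|.$$
Therefore $A^i\le C_2d_0^{-n/(2n+1)}\le C_2d_0^{-1/2}$, and the process stops.

We obtain a cover $\mathcal T$ of $R$ by saturated slabs of measure at least $C_1d_0^{n+1}$. Their heights take finitely many values, all at most $C_2\sqrt{d_0}$.

– Step (3): Select slabs $T_1,T_2,\dots$ from $\mathcal T$ as follows. Each time, take a slab of largest height among those whose set $Y(T)$ misses all the previously selected sets $Y(T_i)$. By (2), the measures $|Y(T)|$, $T\in\mathcal T$, have a positive lower bound, so the selection ends after finitely many steps.

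For each $T\in\mathcal T$, the set $Y(T)$ meets some $Y(T_i)$ such that the height of $T_i$ is at least that of $T$. By Step (1) and saturation, $T\cup T_i$ lies in a convex body of measure at most $A^{2n+2}|T_i|$.

All convex bodies that contain $T_i$ and obey this bound lie in one ellipsoid of measure at most $C_3|T_i|$. To see this, use John's theorem to choose affine coordinates in $\mathbb R^{n+1}$ for which $\overline B(0,1)\subseteq T_i\subseteq\overline B(0,n+1)$. A convex set containing the unit ball and a point of norm $t$ has measure at least a dimensional constant times $t$. This bounds $t$.

These ellipsoids cover $R$. Since the sets $Y(T_i)$ are disjoint, (2) gives
$$|R|\le C_3\sum_i|T_i|\le C_4\sqrt{d_0}\sum_i|Y(T_i)|\le C_5\sqrt{d_0}.$$
Letting $d_0\to0$ completes the proof. □

We now remove the convexity assumption. The idea is to touch the family from above by a quadratic polynomial with as many negative directions as possible, and to maximize along those directions.

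**Theorem 3.1** *Let $m:[0,\Lambda]\times O\to[0,+\infty[$ be a descending family with $m(\Lambda,\cdot)=0$. If $m$ has the exchange property on $\mathcal U=\{m>0\}$, then $m=0$.*

*Proof* Suppose that $\mathcal U\ne\emptyset$.

– Step (1): Consider the triples $(\lambda,h_0,Q)$ such that $(\lambda,h_0)\in\mathcal U$, $Q$ is a polynomial of degree at most two, and $m(\lambda,\cdot)-Q$ has a local maximum at $h_0$. Such triples exist: given $(\lambda,h_1)\in\mathcal U$, maximize $m(\lambda,h)-N\|h-h_1\|^2$ on a small closed ball around $h_1$, with $N$ large.

Choose a triple for which the number $j$ of negative eigenvalues of $\nabla^2Q$ is largest. We may assume that $Q(h_0)=m(\lambda,h_0)$. Let $\alpha$ be the largest number with $m(\alpha,h_0)=m(\lambda,h_0)$. Then $\alpha<\Lambda$.

Use orthonormal coordinates $h=h_0+(s,t)$ that diagonalize $\nabla^2Q$, where $s\in\mathbb R^{n-j}$, and $t\in\mathbb R^j$ corresponds to the negative eigenvalues. Either factor may be trivial. Let $\tilde m(\mu,s,t)$ be $m(\mu,h)$ minus the first-order Taylor polynomial of $Q$ at $h_0$. Subtracting an affine function does not affect (1).

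There are $N,\varepsilon,\tau>0$ such that
$$\tilde m(\mu,s,t)\le N\|s\|^2-2\varepsilon\|t\|^2\qquad(\mu\ge\alpha,\ \|s\|\le\tau,\ \|t\|\le\tau).\tag{3}$$
Moreover,
$$\tilde m(\alpha,0,0)=0>\tilde m(\mu,0,0)\qquad(\mu>\alpha).\tag{4}$$
Take $\tau$ small and $\beta>\alpha$ close to $\alpha$, so that all the points in (3) with $\mu\le\beta$ correspond to points of $\mathcal U$. By continuity, we can decrease $\beta$ and choose $r\in\,]0,\tau/2]$ so that
$$N\|s\|^2-\tilde m(\mu,s,0)<\varepsilon\tau^2/4\qquad(\alpha\le\mu\le\beta,\ \|s\|<r).\tag{5}$$
For these $\mu,s$, and for $0\le\eta\le\varepsilon$, define
$$\phi^\eta_\mu(s)=\max_{\|t\|\le\tau}\big(\tilde m(\mu,s,t)+\eta\|t\|^2\big).$$
By (3) and (5), every maximizer satisfies $\|t\|<\tau/2$.

– Step (2): We show that $\phi^0_\mu$ is convex. We use the following known fact (cf. [18]). If a continuous function $\psi$ on an open convex set is not convex, then $\psi-Q_1$ has a local maximum for some quadratic polynomial $Q_1$ whose Hessian has a negative eigenvalue.

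Here is its proof. There are a segment and an affine function $\ell$ such that $\psi-\ell$ vanishes at the endpoints and is positive at an intermediate point. Choose coordinates $(\sigma,z)$ with the segment on the $\sigma$-axis. For small $a>0$, the value of $\psi-\ell+a\sigma^2$ at that point exceeds its values on both ends of a thin cylinder around the segment. For large $b$, the maximum of $\psi-\ell+a\sigma^2-b\|z\|^2$ over the cylinder is therefore attained in the interior.

Now suppose that $\phi^\eta_\mu$ is not convex for some $\eta>0$. Take $Q_1$ as above, with local maximum point $s_0$, and let $t_0$ be a maximizer defining $\phi^\eta_\mu(s_0)$. Then
$$\tilde m(\mu,s,t)-\big(Q_1(s)-\eta\|t\|^2\big)$$
has a local maximum at $(s_0,t_0)$. The Hessian of the polynomial in parentheses has at least $j+1$ negative eigenvalues, contrary to the choice of $j$. Hence $\phi^\eta_\mu$ is convex for $\eta>0$, and so is its uniform limit $\phi^0_\mu$.

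– Step (3): For $\zeta=(s,t)\in B(0,r)$, set $\phi(\mu,\zeta)=\phi^0_\mu(s)$. This is a descending family of convex functions. Choose a maximizer $t(\mu,s)$ defining $\phi^0_\mu(s)$, and put
$$\hat y(\mu,\zeta)=y\big(\mu,\,h_0+(s,t(\mu,s))\big).$$

We check the exchange property for $\phi$ and $\hat y$. Take $(\mu_i,\zeta_i)$, $i=1,2$, with $\mu_1\le\mu_2$. Let $\bar\zeta=(\zeta_1+\zeta_2)/2$ and $e=\hat y(\mu_1,\zeta_1)-\hat y(\mu_2,\zeta_2)$, and assume that $\bar\zeta\pm e\in B(0,r)$. Then $\|e\|<r$.

Apply (1) to $\tilde m$ at the points $(s_i,t(\mu_i,s_i))$. The left side is $\phi(\mu_1,\zeta_1)+\phi(\mu_2,\zeta_2)$. The two arguments on the right have the same $s$-components as $\bar\zeta\pm e$, and their $t$-components have norm less than $\tau/2+r\le\tau$. So the right side is at most $\phi(\mu_2,\bar\zeta+e)+\phi(\mu_2,\bar\zeta-e)$, as required.

Lemma 3.1 now gives $\phi(\alpha,0)=\phi(\beta,0)$. But (3) and (4) give $\phi(\alpha,0)=0>\phi(\beta,0)$, a contradiction. □

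## 4 Comparison and Uniqueness of Absolute Minimizers

To apply Theorem 3.1, we associate with an absolute subminimizer a decreasing family of relatively closed sets. They consist of the points where the function cannot be lowered while keeping the Hamiltonian below a given level.

**Definition 4.1** Let $u$ be an absolute subminimizer and $\lambda\in\mathbb R$. A *$\lambda$-cut* of $u$ is a Lipschitz function $\delta\ge0$, with compact support in $\Omega$, such that
$$H(\nabla u-\nabla\delta)\le\lambda\quad\text{a.e. on }\{\delta>0\}.$$
The *pinned set* $P_\lambda(u)$ is the set of points of $\Omega$ at which every $\lambda$-cut vanishes. For an absolute superminimizer $v$, we define $P^\lambda(v)$ in the same way, using $H(\nabla v+\nabla\delta)$.

Pinned sets are relatively closed in $\Omega$, and they decrease as $\lambda$ increases. By fact 1, the maximum of finitely many $\lambda$-cuts is a $\lambda$-cut.

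**Proposition 4.1** *Let $u$ be an absolute subminimizer and $\lambda\in\mathbb R$.*

*(i) $H(\nabla u)\le\lambda$ a.e. on $\Omega\setminus P_\lambda(u)$.*

*(ii) Let $V\Subset\Omega$, and let $f$ be Lipschitz on $\overline V$ with $I(f,V)\le\lambda$. If $P_\lambda(u)\cap\overline V\neq\emptyset$, then the maximum of $u-f$ over this set is attained at a point of $\partial V$.*

*The same statements hold for an absolute superminimizer $v$, with $P^\lambda(v)$ and $f-v$.*

*Proof* (i) If $\delta$ is a nonzero $\lambda$-cut, then $u-\delta$ is an admissible competitor on $\{\delta>0\}$. Hence $H(\nabla u)\le\lambda$ a.e. there. Countably many such open sets cover $\Omega\setminus P_\lambda(u)$.

(ii) Add a constant to $f$ so that the maximum is zero, and suppose that it is not attained on $\partial V$. Then the compact set $\{x\in\partial V:u(x)\ge f(x)\}$ misses $P_\lambda(u)$. Taking a finite maximum of cuts, we find a $\lambda$-cut $\delta_1$ that is positive on this set (we take $\delta_1=0$ if the set is empty). So there is $\varepsilon>0$ with $\max\{\delta_1,f-u\}\ge\varepsilon$ on $\partial V$.

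On $\overline V$, put
$$\delta_0=\min\{\varepsilon,(u-f+\varepsilon)_+\}.$$
Then $\delta_0\le\delta_1$ on $\partial V$. By fact 2, the function $\delta$ equal to $\max\{\delta_0,\delta_1\}$ in $V$, and to $\delta_1$ elsewhere, is Lipschitz. Its support is compact in $\Omega$.

We check that $\delta$ is a $\lambda$-cut, using fact 1. The set $\{\delta>0\}$ splits into three parts.

- Where $\delta=\delta_1>0$, the required inequality holds a.e. because $\delta_1$ is a cut.
- Where $\delta>\delta_1$ and $u\le f$, we have $u-\delta=f-\varepsilon$, and the assumption on $f$ applies.
- Where $\delta>\delta_1$ and $u>f$, we have $u-\delta=u-\varepsilon$. These points lie outside $P_\lambda(u)$, so (i) applies.

Thus $\delta$ is a $\lambda$-cut. However, $\delta\ge\varepsilon$ at any point of $P_\lambda(u)\cap V$ where $u=f$, which is a contradiction.

For $v$, apply the above to $-v$ and $H(-\,\cdot)$. □

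We can now prove the comparison principle.

**Theorem 4.1** *Let $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be Borel and quasiconvex, and let $\Omega$ be open and bounded. Let $u,v\in C(\overline\Omega)$ be an absolute subminimizer and an absolute superminimizer, respectively. If $\nabla u\notin\mathrm{Fl}(H)$ and $\nabla v\notin\mathrm{Fl}(H)$ a.e. in $\Omega$, then*
$$\max_{\overline\Omega}(u-v)=\max_{\partial\Omega}(u-v).\tag{6}$$

*Proof* Replacing $H$ by $e^H$, we may assume that $H>0$. Suppose that (6) fails. After adding a constant to $v$,
$$\max_{\partial\Omega}(u-v)<0<\max_{\overline\Omega}(u-v).$$
We construct, in four steps, a family that contradicts Theorem 3.1.

– Step (1): *Definition of the family.* For $t>0$, let $\Omega_t$ be the compact set of points of $\Omega$ at distance at least $t$ from $\partial\Omega$. By uniform continuity, there is $\rho>0$ such that
$$x,x'\in\overline\Omega,\quad\|x-x'\|\le\rho,\quad u(x')\ge v(x)\quad\Longrightarrow\quad x,x'\in\Omega_{2\rho}.\tag{7}$$
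Let $O=B(0,\rho)$. For $h\in O$, define
$$w_h(x)=u(x+h)-v(x),\qquad x\in\overline\Omega\cap(\overline\Omega-h).$$
By (7), for every $c\ge0$ the set $\{w_h\ge c\}$ is a compact subset of $\Omega\cap(\Omega-h)$. In particular, $\{w_h>c\}$ is open and $w_h=c$ on its boundary. For $\lambda\ge0$, set
$$m(\lambda,h)=\max\Big(\{0\}\cup\big\{w_h(x):\ x+h\in P_\lambda(u)\ \text{ or }\ x\in P^\lambda(v)\big\}\Big).$$
The maximum exists by compactness, and it is nonincreasing in $\lambda$. Since $H>0$, there are no nonzero $0$-cuts. Thus $P_0(u)=\Omega$ and $m(0,0)>0$.

– Step (2): *If $m(\lambda,h)>0$, then there is a point $x$ with*
$$w_h(x)=m(\lambda,h),\qquad x+h\in P_\lambda(u)\quad\text{and}\quad x\in P^\lambda(v).\tag{8}$$

Consider the compact sets
$$Z_u=\{x:w_h(x)=m(\lambda,h),\ x+h\in P_\lambda(u)\},$$
$$Z_v=\{x:w_h(x)=m(\lambda,h),\ x\in P^\lambda(v)\}.$$
At least one of them is nonempty. We claim that
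$$\text{if }Z_u\ne\emptyset,\text{ then }H(\nabla v)\le\lambda\text{ cannot hold a.e. on a neighborhood of }Z_u.\tag{9}$$
Otherwise, take an open set $V\supseteq Z_u$ whose closure lies in that neighborhood and in $\{w_h>0\}$. The maximum of $u-v(\cdot-h)$ over $P_\lambda(u)\cap(\overline V+h)$ is attained exactly on $Z_u+h$. This set misses $\partial(V+h)$, contrary to Proposition 4.1(ii).

If $Z_u\ne\emptyset$, then (9) and Proposition 4.1(i) show that $Z_u$ meets $P^\lambda(v)$, which gives (8). If $Z_v\ne\emptyset$, the symmetric argument applies, with $f=u(\cdot+h)$.

In particular, $Z_u\ne\emptyset$ whenever $m(\lambda,h)>0$. Let $\Lambda=I(v,\operatorname{int}\Omega_\rho)$, which is finite and positive. By (7) and (9), $m(\Lambda,\cdot)=0$.

– Step (3): *The function $m$ is a descending family on $[0,\Lambda]\times O$.*

Let $L$ be a Lipschitz constant of $u$ on $\Omega_\rho$. If $m(\lambda,h)>0$, take $x$ as in (8). For every $h'\in O$ we have $x+h'\in\Omega_\rho$, and
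$$m(\lambda,h')\ge w_{h'}(x)\ge m(\lambda,h)-L\|h-h'\|.$$
The resulting lower bound on $m(\lambda,h')$ is trivial if $m(\lambda,h)=0$. Hence $m(\lambda,\cdot)$ is $L$-Lipschitz.

To prove right continuity in $\lambda$, suppose that $c=\lim_{\mu\downarrow\lambda}m(\mu,h)<m(\lambda,h)$. The open set $\{w_h>c\}$ misses $P^\mu(v)$ for all $\mu>\lambda$. By Proposition 4.1(i), $H(\nabla v)\le\lambda$ a.e. on this set. Since it contains $Z_u$, this contradicts (9).

To prove left continuity, suppose that $\lambda>0$ and $c=\lim_{\nu\uparrow\lambda}m(\nu,h)>m(\lambda,h)$. By Step (2), the nested compact sets
$$\{x:w_h(x)\ge c,\ x+h\in P_\nu(u)\},\qquad0\le\nu<\lambda,$$
are nonempty. Let $x_0$ be a common point, and let $W=\{w_h>m(\lambda,h)\}$, so that $x_0\in W$.

By the definition of $m$ and Proposition 4.1(i), both $\nabla u(\cdot+h)$ and $\nabla v$ belong to $S_\lambda$ a.e. in $W$. These gradients cannot lie a.e. in a common hyperplane, by fact 2 applied to $w_h-m(\lambda,h)$. Hence $S_\lambda$ has nonempty interior, and therefore
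$$S_\lambda\setminus\overline{S^<_\lambda}\subseteq\mathrm{Fl}(H).$$
By hypothesis, both gradients thus belong to $\overline{S^<_\lambda}$ a.e. in $W$. Using fact 2 again, we see that $S^<_\lambda$ has an interior point $p_0$.

On $\overline W+h$, let $f=v(\cdot-h)+m(\lambda,h)$. Then $f=u$ on the boundary, and $\kappa=(u-f)(x_0+h)$ is positive. For sufficiently small $s>0$, the function
$$f_s=(1-s)f+s\langle p_0,\cdot\rangle+\kappa/2$$
is greater than $u$ on $\partial(W+h)$ and smaller than $u$ at $x_0+h$. Its gradient lies a.e. in $(1-s)K+sp_0$, for some compact $K\subseteq\overline{S^<_\lambda}$. This is a compact subset of $\operatorname{int}S^<_\lambda$, so finitely many simplices with vertices in $S^<_\lambda$ cover it. By quasiconvexity, $H(\nabla f_s)\le\nu$ a.e. for some $\nu\in\,]0,\lambda[$.

Consequently, $(u-f_s)_+$, extended by zero outside $W+h$, is a $\nu$-cut that is positive at $x_0+h$. This contradicts $x_0+h\in P_\nu(u)$.

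– Step (4): *The family $m$ has the exchange property on $\{m>0\}$.* For each point $(\lambda,h)$ of this set, choose $x$ as in (8) and put $y(\lambda,h)=x+h/2$. This map is bounded.

Take $(\lambda,h_1)$ and $(\mu,h_2)$ as in Definition 3.1, with $\bar h\pm e\in O$. Let $x_1,x_2$ be the chosen points, and let $x_i'=x_i+h_i$. Then
$$x_1'-x_2=\bar h+e,\qquad x_2'-x_1=\bar h-e.$$
Since $x_2\in P^\mu(v)$ and $x_2'\in P_\mu(u)$, the definition of $m$ gives
$$u(x_1')-v(x_2)\le m(\mu,\bar h+e),\qquad u(x_2')-v(x_1)\le m(\mu,\bar h-e).$$
The left sides add up to $m(\lambda,h_1)+m(\mu,h_2)$, which proves (1).

Theorem 3.1 yields $m=0$, whereas $m(0,0)>0$. □

This leads to the characterization of uniqueness.

**Theorem 4.2** *Let $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be Borel and quasiconvex, and let $\Omega$ be nonempty, open and bounded. The following are equivalent:*

*(a) $H$ has no flat part.*

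*(b) Equality (6) holds for every absolute subminimizer $u\in C(\overline\Omega)$ and every absolute superminimizer $v\in C(\overline\Omega)$.*

*(c) Any two absolute minimizers in $C(\overline\Omega)$ that agree on $\partial\Omega$ are equal.*

*If $H$ is real-valued and continuous, these are also equivalent to:*

*(d) $H$ is neatly quasiconvex and $\arg\min H$ has empty interior.*

*Proof* (a)⇒(b): Since $\mathrm{Fl}(H)=\emptyset$, this is Theorem 4.1.

(b)⇒(c): Apply (6) in both directions.

(c)⇒(a): Suppose that $H=\lambda\in\mathbb R$ on $B(p,2\varepsilon)$. Take any $\chi\in C_c^\infty(\Omega)$ with $\|\nabla\chi\|\le\varepsilon$. We claim that $u=\langle p,\cdot\rangle+\chi$ is an absolute minimizer.

We have $I(u,V)=\lambda$ for every $V\Subset\Omega$. If a competitor $w$ satisfied $I(w,V)<\lambda$, then $\nabla w\in S^<_\lambda$ a.e. in $V$. Separating this convex set from $B(p,2\varepsilon)$, we obtain a unit vector $\xi$ with $\langle q,\xi\rangle\le\langle p,\xi\rangle-2\varepsilon$ for all $q\in S^<_\lambda$. Thus $\langle\nabla(u-w),\xi\rangle\ge\varepsilon$ a.e. in $V$, which is impossible by fact 2. This proves the claim. All these functions $u$ have the same boundary values, so (c) fails.

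(a)⇔(d): If $H$ is real-valued and continuous, then $S_{H(p)}$ has nonempty interior whenever $H(p)>\inf H$. Hence $\mathrm{Fl}(H)$ consists of the local minimum points that are not global, together with $\arg\min H$ if that set has nonempty interior. The equivalence follows from [12, Proposition 4.1]. □

A flat part of a convex function lies in its set of minimizers. Therefore Theorem 4.2 contains the comparison theorem [8, Theorem 2.1]. It also applies to every nonconstant real-analytic quasiconvex function. The next examples cannot be reduced to the convex case.

*Example 4.1* Let $\theta$ be any increasing homeomorphism of $[0,+\infty[$, and let
$$H(p_1,p_2)=\max\{|p_1|,\theta(|p_2|)\}.$$
This function is continuous, coercive and quasiconvex, and it has no flat part. So uniqueness holds, however irregular $\theta$ may be.

Already for $\theta(t)=1+(t-1)^3$, no strictly increasing $k$ makes $k\circ H$ convex. Indeed, restriction to the first axis would make $k$ convex, hence Lipschitz near $1$. Restriction to the second axis would then give a convex, strictly increasing function $k\circ\theta$ with derivative zero at $1$, which is impossible.

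*Example 4.2* Let $H$ be the polar angle on $\mathbb R^2_+\setminus\{0\}$, with $H(0)=0$ and $H=+\infty$ outside $\mathbb R^2_+$. By [12, Example 4.1], this quasiconvex function is not even a nondecreasing transform of a semistrictly quasiconvex function. It is neither continuous nor coercive. It has no flat part, so Theorem 4.2 applies.

When flat parts are present, one may try to single out a distinguished absolute minimizer. For this we use two known results.

- *Decomposition* [12, Theorem 4.1]. If $H:\mathbb R^n\to\mathbb R$ is lower semicontinuous and quasiconvex, then $H=k\circ g$, where $g:\mathbb R^n\to\mathbb R$ is neatly quasiconvex, $\arg\min g=\arg\min H$, and $k$ is nondecreasing on the range of $g$.
- *Existence* ([3, Theorem 4.1]; see also [4]). Let $G:\mathbb R^n\to[0,+\infty[$ be lower semicontinuous, quasiconvex and coercive, and let $\Omega$ be a bounded domain. Every Lipschitz function on $\partial\Omega$ extends to an absolute minimizer for $G$ in $C(\overline\Omega)$.

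**Theorem 4.3** *Let $H:\mathbb R^n\to\mathbb R$ be lower semicontinuous, quasiconvex and coercive. There is a function $G$ with the same properties and no flat part, such that every absolute minimizer for $G$ is an absolute minimizer for $H$.*

*Consequently, one can assign to each bounded domain $\Omega$ and each Lipschitz $b:\partial\Omega\to\mathbb R$ an absolute minimizer $U_\Omega b\in C(\overline\Omega)$ for $H$, equal to $b$ on $\partial\Omega$, so that:*

*(i) $U_\Omega b_1-U_\Omega b_2\le\max_{\partial\Omega}(b_1-b_2)$;*

*(ii) $U_{\Omega'}\big((U_\Omega b)|_{\partial\Omega'}\big)=U_\Omega b$ on every domain $\Omega'\Subset\Omega$.*

*Proof* Write $H=k\circ g$ as above. For each nonempty $S_\lambda$, let $t_\lambda=\sup_{S_\lambda}g$. We claim that $t_\lambda$ is finite and
$$S_\lambda=\{g\le t_\lambda\}.\tag{10}$$
Let $p\notin S_\lambda$; such points exist by coercivity. Then $H>\lambda$ near $p$, so $g\ge t_\lambda$ near $p$, because $k$ is nondecreasing. If $g(p)=t_\lambda$, then $p$ would be a local minimum point of $g$ that is not global. Hence $g(p)>t_\lambda$, and the claim follows.

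The only flat parts of $g$ lie in the nonempty convex set $M=\arg\min H$. Define $g_1=g$ outside $M$, and $g_1(p)=\min g-e^{-\|p\|}$ on $M$. Then $g_1$ is quasiconvex, has no flat part, and also satisfies (10).

Let $g_2\le g_1$ be the lower semicontinuous hull of $g_1$. Its sublevel sets
$$\{g_2\le t\}=\bigcap_{s>t}\overline{\{g_1\le s\}}$$
are convex. Since a convex set and its closure have the same interior,
$$\operatorname{int}\{g_2\le t\}\subseteq\{g_1\le t\}\subseteq\{g_2\le t\}.$$
Thus a flat part of $g_2$ would be a flat part of $g_1$, so there is none. These inclusions and (10) also give the following alternative. If $S_\lambda$ has nonempty interior, then $\{g_2\le t_\lambda\}=S_\lambda$. Otherwise, $\{g_2\le t_\lambda\}$ contains $S_\lambda$ and lies in a hyperplane.

The compact sets $S_\lambda$ exhaust $\mathbb R^n$ and have nonempty interior for large $\lambda$. Hence, with $t^*=\sup_\lambda t_\lambda$, we have $g_2<t^*$ everywhere and $g_2(p)\to t^*$ as $\|p\|\to\infty$. Let $G$ be the composition of $g_2$ with an increasing homeomorphism from $]-\infty,t^*[$ onto $]0,+\infty[$. It is lower semicontinuous, quasiconvex and coercive, and it has no flat part.

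Let $u$ be an absolute minimizer for $G$, and let $w$ be a competitor on $V\Subset\Omega$. Set $\lambda=I(w,V)$, computed with $H$. Then $\nabla w\in\{g_2\le t_\lambda\}$ a.e. in $V$, so the same holds for $\nabla u$. If this set equals $S_\lambda$, then $I(u,V)\le\lambda$. Otherwise it lies in a hyperplane, and $u=w$ on $V$ by fact 2. So $u$ is an absolute minimizer for $H$.

Finally, let $U_\Omega b$ be the absolute minimizer for $G$ with boundary values $b$. It exists by the result quoted above, and it is unique by Theorem 4.2. Properties (i) and (ii) follow from parts (b) and (c) of that theorem. □

## 5 Conclusions

For scalar problems on bounded open sets, with a Borel quasiconvex Hamiltonian depending on the gradient only, flat parts are the only obstruction to the uniqueness of absolute minimizers. For continuous real-valued Hamiltonians, the exact condition is neat quasiconvexity together with a set of minimizers without interior points. For real-valued, lower semicontinuous and coercive quasiconvex Hamiltonians, eliminating the flat parts gives an order-preserving selection of absolute minimizers with Lipschitz boundary data.

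The proof relies on translation invariance, and the conclusion does not extend to general Hamiltonians $H(x,p)$ [10]. Our results concern the variational notion of solution; we make no claim about viscosity solutions of the associated Aronsson equation.

## References

1. Aronsson, G.: Extension of functions satisfying Lipschitz conditions. Ark. Mat. 6, 551–561 (1967)
2. Barron, E.N., Jensen, R.R., Wang, C.Y.: The Euler equation and absolute minimizers of $L^\infty$ functionals. Arch. Ration. Mech. Anal. 157, 255–283 (2001)
3. Champion, T., De Pascale, L., Prinari, F.: Γ-convergence and absolute minimizers for supremal functionals. ESAIM Control Optim. Calc. Var. 10, 14–27 (2004)
4. Julin, V.: Existence of an absolute minimizer via Perron's method. J. Convex Anal. 18, 277–284 (2011)
5. Jensen, R.: Uniqueness of Lipschitz extensions: minimizing the sup norm of the gradient. Arch. Ration. Mech. Anal. 123, 51–74 (1993)
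6. Jensen, R., Wang, C., Yu, Y.: Uniqueness and nonuniqueness of viscosity solutions to Aronsson's equation. Arch. Ration. Mech. Anal. 190, 347–370 (2008)
7. Armstrong, S.N., Smart, C.K.: An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions. Calc. Var. Partial Differential Equations 37, 381–384 (2010)
8. Armstrong, S.N., Crandall, M.G., Julin, V., Smart, C.K.: Convexity criteria and uniqueness of absolutely minimizing functions. Arch. Ration. Mech. Anal. 200, 405–443 (2011)
9. Miao, Q., Wang, C., Zhou, Y.: Uniqueness of absolute minimizers for $L^\infty$-functionals involving Hamiltonians $H(x,p)$. Arch. Ration. Mech. Anal. 223, 141–198 (2017)
10. Yu, Y.: $L^\infty$ variational problems and Aronsson equations. Arch. Ration. Mech. Anal. 182, 153–180 (2006)
11. Kannai, Y.: Concavifiability and constructions of concave utility functions. J. Math. Econom. 4, 1–56 (1977)
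12. Al-Homidan, S., Hadjisavvas, N., Shaalan, L.: Transformation of quasiconvex functions to eliminate local minima. J. Optim. Theory Appl. 177, 93–105 (2018)
13. Barles, G., Busca, J.: Existence and comparison results for fully nonlinear degenerate elliptic equations without zeroth-order term. Comm. Partial Differential Equations 26, 2323–2337 (2001)
14. Crandall, M.G., Gunnarsson, G., Wang, P.: Uniqueness of ∞-harmonic functions and the eikonal equation. Comm. Partial Differential Equations 32, 1587–1615 (2007)
15. Rossi, H.: The local maximum modulus principle. Ann. of Math. 72, 1–11 (1960)
16. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika 35, 274–291 (1988)
17. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on his 60th Birthday, pp. 187–204. Interscience, New York (1948)
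18. Alvarez, O., Lasry, J.-M., Lions, P.-L.: Convex viscosity solutions and state constraints. J. Math. Pures Appl. 76, 265–288 (1997)
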